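\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{trace}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp Global Guarantees for Optimal Output Control under Bounded Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For each admissible value of a scalar parameter $\alpha$, the Riccati controller of Peregudin and Furtat minimizes the trace size of an invariant ellipsoid. We extend this theorem to a comparison between different values of $\alpha$. We consider linear time-invariant controllers of any order and continuous-time plants of order $n$ that are stabilizable and detectable, have full-rank feedthrough matrices, and have no invariant zeros. We prove that the optimal $\alpha$ is finite and nonzero, and that the leftmost local minimizer gives an $\eps$-norm within a factor $\sqrt{2n}$ of the global optimum. This factor is exact for every $n$ when cross terms are allowed. Without cross terms it cannot be reduced below $\sqrt{2n-2}$. A single monotone scalar equation gives the factor $\sqrt{2n+1}$. We also disprove the conjectured convexity of the cost in $\alpha$, and describe all positive continuous functions that this cost can approximate on a compact interval when the plant order is unrestricted.
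\end{abstract}

\begin{IEEEkeywords}
Invariant ellipsoids, bounded disturbances, output feedback, Riccati equations, global optimization.
\end{IEEEkeywords}

\section{Introduction}

When only the amplitude of a disturbance is known, a controller is naturally judged by the size of a set that the regulated output cannot leave. The invariant ellipsoids method takes this set to be an ellipsoid, obtained from a Lyapunov equation with a scalar parameter $\alpha>0$. Controller design of this kind was developed in \cite{boyd,abedor}. The trace criterion was applied to state feedback, filtering and output feedback in \cite{nazin,topunov,khlebnikov}, and many extensions are collected in \cite{poznyak}.

Peregudin and Furtat \cite{PF} expressed the trace criterion through the $\eps(\alpha)$-norm, whose minimum over $\alpha$ is the $\eps$-norm. Their main result \cite[Theorem 8]{PF} gives the optimal output-feedback controller for a fixed $\alpha$ by means of two Riccati equations. It has since been carried over to discrete-time systems \cite{DPS} and to periodic systems \cite{DP}. The latter work also proposes an iteration for $\alpha$, without a global guarantee for the design problem. For discrete-time state feedback, a branch-and-bound search with a global certificate is given in \cite{DDP}.

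Three questions remain for output feedback. First, it was left open in \cite[Remark 6]{PF} whether the best $\alpha$ is finite and nonzero, so an $\eps$-optimal controller was not known to exist. Second, the same remark suggests, on numerical evidence, that the optimal cost is strictly convex in $\alpha$. Third, if convexity fails, the works above give no bound on the loss incurred by a local search.

We answer these questions for regular plants of order $n$, as defined in Section \ref{S2}. This class contains all plants of \cite[Theorem 8]{PF} and also allows cross terms. Our contributions are the following:
\begin{itemize}
\item the fixed-$\alpha$ optimality theorem is strengthened to a lower bound valid for all larger values of the parameter, and an $\eps$-optimal controller is shown to exist, with explicit bounds on its parameter;
\item the leftmost local minimizer is shown to be optimal up to a factor $\sqrt{2n}$, which is exact for regular plants and cannot be reduced below $\sqrt{2n-2}$ for the plants of \cite{PF};
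\item two simple rules for choosing $\alpha$ are given, with guaranteed factors $\sqrt{2n}$ and $\sqrt{2n+1}$;
\item convexity is shown to fail for $n=1$, other local minima are shown to be arbitrarily poor for $n=2$, and the possible shapes of the cost for unrestricted $n$ are characterized up to uniform approximation on compact intervals.
\end{itemize}

Section \ref{S2} studies the optimal cost as a function of $\alpha$. Section \ref{S3} contains the main result and its sharpness, and Section \ref{S4} treats the choice of $\alpha$. Section \ref{S5} compares the results with earlier ones, Section \ref{S6} discusses refinements and limitations, and Section \ref{S7} concludes. The proofs are collected in the Appendix.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $x_+:=\max\{x,0\}$. A matrix is stable if its spectrum lies in the open left half-plane. The symbols $\succ$, $\succeq$ refer to the definiteness order. We put $A_\alpha:=A+\frac{\alpha}{2}I$, and a prime denotes the derivative with respect to $\alpha$.

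\section{Analysis: The Optimal Cost as a Function of the Parameter}\label{S2}

\subsection{Preliminaries on the Fixed-Parameter Problem}

Consider a plant with state $x(t)\in\mathbb{R}^n$, $n\ge1$,
\begin{equation}\label{plant}
\dot x=Ax+B_1w+B_2u,\qquad y=C_1x+D_1w,\qquad z=C_2x+D_2u,
\end{equation}
where $w$ is the disturbance, $u$ the control, $y$ the measurement and $z$ the regulated output. By a \emph{controller} we mean a system
\begin{equation*}
\dot\xi=A_c\xi+B_cy,\qquad u=C_c\xi
\end{equation*}
of any finite order, including the zero controller $u=0$. Let $\cS$ be the closed-loop system from $w$ to $z$, with matrices $\mathcal A,\mathcal B,\mathcal C$ and impulse response $h(t)=\mathcal Ce^{\mathcal At}\mathcal B$.

The controller is \emph{$\alpha$-admissible} if $\mathcal A+\frac\alpha2I$ is stable. In this case, for $\alpha>0$, the solution of
$\mathcal A\mathcal P+\mathcal P\mathcal A^\top+\alpha\mathcal P+\frac1\alpha\mathcal B\mathcal B^\top=0$
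defines an ellipsoid containing all states reachable from the origin with $|w(t)|\le1$ \cite{abedor,nazin}. Following \cite{PF}, put
\begin{equation}\label{norm}
\|\cS\|_{\eps(\alpha)}^2:=\tr(\mathcal C\mathcal P\mathcal C^\top)=\frac1\alpha\int_0^\infty e^{\alpha t}|h(t)|^2dt,\qquad
\|\cS\|_\eps:=\inf_{\alpha>0}\|\cS\|_{\eps(\alpha)},
\end{equation}
with $\|\cS\|_{\eps(\alpha)}:=\infty$ if the controller is not $\alpha$-admissible. For any plant \eqref{plant} define
\begin{equation*}
H(\alpha):=\inf\int_0^\infty e^{\alpha t}|h(t)|^2dt\quad(\alpha\ge0),\qquad
J(\alpha):=\frac{H(\alpha)}{\alpha}\quad(\alpha>0),\qquad J_*:=\inf_{\alpha>0}J(\alpha),
\end{equation*}
where the first infimum is over all $\alpha$-admissible controllers. Thus $J(\alpha)$ is the best squared $\eps(\alpha)$-norm, $J_*$ is the best squared $\eps$-norm, and $H(0)$ is the best squared $\mathcal H_2$-norm. By its definition, $H$ is nondecreasing.

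We call the plant \emph{regular} if
\begin{itemize}
\item[(A1)] $(A,B_2)$ is stabilizable and $(C_1,A)$ is detectable;
\item[(A2)] $D_2^\top D_2$ and $D_1D_1^\top$ are invertible;
\item[(A3)] for all $s\in\mathbb C$, the matrix $\left[\begin{smallmatrix}A-sI&B_2\\C_2&D_2\end{smallmatrix}\right]$ has full column rank and $\left[\begin{smallmatrix}A-sI&B_1\\C_1&D_1\end{smallmatrix}\right]$ has full row rank.
\end{itemize}
We call it \emph{orthogonal} if the cross terms $C_2^\top D_2$ and $B_1D_1^\top$ vanish. For an orthogonal plant satisfying (A2), condition (A3) says that $(C_2,A)$ is observable and $(A,B_1)$ is controllable. Hence the plants of \cite[Theorem 8]{PF} are exactly the regular orthogonal ones.

For a regular plant, a nonzero direct term in the controller would produce one in $\cS$, so nothing is lost by excluding it. We change coordinates in $u$ and $y$ so that $D_2^\top D_2=I$ and $D_1D_1^\top=I$. This does not affect $H$.

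Let $\bar\alpha$ be the smallest value of $-2\operatorname{Re}\lambda$ over the uncontrollable eigenvalues $\lambda$ of $(A,B_2)$ and the unobservable eigenvalues $\lambda$ of $(C_1,A)$, with $\bar\alpha=\infty$ if there are none. By (A1), $\bar\alpha>0$. For $\alpha\ge\bar\alpha$ no controller is admissible, and $H(\alpha)=\infty$.

The next theorem is known. It is the $\mathcal H_2$ theorem \cite[Ch.~14]{ZDG} applied to the plant with $A$ replaced by $A_\alpha$, a shift that goes back to \cite{AM}. For orthogonal plants and observer-based controllers it is \cite[Theorem 8]{PF}, where $Q_\alpha=X_\alpha/\alpha$ and $P_\alpha=Y_\alpha/\alpha$.

\begin{theorem}[\cite{ZDG,PF}]\label{T1}
Let the plant be regular and $0\le\alpha<\bar\alpha$. The Riccati equations
\begin{align}
A_\alpha^\top X_\alpha+X_\alpha A_\alpha+C_2^\top C_2&=K_\alpha^\top K_\alpha,& K_\alpha&:=-(B_2^\top X_\alpha+D_2^\top C_2),\label{ricX}\\
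A_\alpha Y_\alpha+Y_\alpha A_\alpha^\top+B_1B_1^\top&=L_\alpha L_\alpha^\top,& L_\alpha&:=-(Y_\alpha C_1^\top+B_1D_1^\top)\label{ricY}
\end{align}
have unique symmetric solutions for which $F_\alpha:=A_\alpha+B_2K_\alpha$ and $G_\alpha:=A_\alpha+L_\alpha C_1$ are stable. The controller
\begin{equation}\label{ctrl}
\dot{\hat x}=A\hat x+B_2u+L_\alpha(C_1\hat x-y),\qquad u=K_\alpha\hat x
\end{equation}
is $\alpha$-admissible and attains
\begin{equation}\label{Hform}
H(\alpha)=\tr(B_1^\top X_\alpha B_1)+\tr(K_\alpha Y_\alpha K_\alpha^\top).
\end{equation}
\end{theorem}

We denote the closed-loop system \eqref{plant}, \eqref{ctrl} by $\cS_\alpha$.

\subsection{Growth of the Riccati Solutions}

The matrices $X_\alpha$ and $Y_\alpha$ need not be convex in $\alpha$. However, they always retain at least the fraction $1/n$ of their current slope.

\begin{proposition}\label{P1}
For a regular plant, $X_\alpha$ and $Y_\alpha$ are positive definite and real-analytic on $[0,\bar\alpha)$. Their derivatives are the positive definite solutions of
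\begin{equation}\label{lyap}
F_\alpha^\top X'_\alpha+X'_\alpha F_\alpha+X_\alpha=0,\qquad G_\alpha Y'_\alpha+Y'_\alpha G_\alpha^\top+Y_\alpha=0,
\end{equation}
and for $0\le\alpha\le\beta<\bar\alpha$,
\begin{equation}\label{slope}
X_\beta\succeq X_\alpha+\frac{\beta-\alpha}{n}X'_\alpha,\qquad Y_\beta\succeq Y_\alpha+\frac{\beta-\alpha}{n}Y'_\alpha.
\end{equation}
\end{proposition}

Formula \eqref{Hform} is cubic in $(X_\alpha,Y_\alpha)$ and is not monotone in $X_\alpha$, so \eqref{slope} cannot be inserted into it directly. We use the following identity instead.

\begin{proposition}\label{P2}
For a regular plant and any $\alpha,\beta\in[0,\bar\alpha)$,
\begin{equation}\label{incr}
H(\beta)-H(\alpha)=\tr\big(L_\alpha^\top(X_\beta-X_\alpha)L_\alpha\big)+\tr\big(K_\beta(Y_\beta-Y_\alpha)K_\beta^\top\big)+(\beta-\alpha)\tr(X_\beta Y_\alpha).
\end{equation}
In particular,
\begin{equation}\label{Hprime}
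H'(\alpha)=\tr(L_\alpha^\top X'_\alpha L_\alpha)+\tr(K_\alpha Y'_\alpha K_\alpha^\top)+\tr(X_\alpha Y_\alpha)>0.
\end{equation}
\end{proposition}

\subsection{Possible Shapes of the Cost}

\begin{proposition}\label{P3}
For a regular plant, $H(0)>0$, and $J(\alpha)\to\infty$ both as $\alpha\to0$ and as $\alpha\to\bar\alpha$. The function $J$ has a smallest local minimizer $\alpha_\ell\in(0,\bar\alpha)$, and $J\ge J(\alpha_\ell)$ on $(0,\alpha_\ell]$. At every critical point $\alpha$ of $J$ one has $\|\cS_\alpha\|_\eps^2=J(\alpha)$.
\end{proposition}

The next theorem disproves the convexity conjecture of \cite[Remark 6]{PF} within the class of plants for which it was made.

\begin{theorem}\label{T2}
The following statements hold for regular orthogonal plants.
\begin{itemize}
\item[(i)] If $n=1$, then $J$ has exactly one critical point, but $J$ need not be convex.
\item[(ii)] For every $R>0$ there is a plant with $n=2$ and $\bar\alpha=\infty$ such that $J(\alpha)>RJ_*$ at some local minimizer $\alpha$.
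\item[(iii)] Let $0<a<b$, and let $\psi:[a,b]\to(0,\infty)$ be continuous. Then $\psi$ is a uniform limit on $[a,b]$ of costs $J$ of plants of unrestricted order if and only if $\alpha\psi(\alpha)$ is nondecreasing.
\end{itemize}
\end{theorem}

For instance, (iii) applies to $\psi(\alpha)=2+\sin\ln\alpha$ on any such interval. So $J$ can have arbitrarily many local minima.

\subsection{Illustrative Example}\label{example}

Consider the plant with $y=x$, $z=u$ and
\begin{equation*}
A=\begin{bmatrix}-1/20&1\\0&-1/20\end{bmatrix},\qquad B_1=\begin{bmatrix}1\\-1\end{bmatrix},\qquad B_2=\begin{bmatrix}0\\1\end{bmatrix}.
\end{equation*}
For $\alpha<0.1$ the zero controller gives $J(\alpha)=0$. For $d=\alpha-0.1>0$ it is shown in the Appendix that
\begin{equation}\label{exJ}
J(\alpha)=\frac{d\,\big((d-1)^2+1\big)}{d+0.1}.
\end{equation}
The values at $\alpha=0.35,\ 1.1,\ 2.1$ are $125/112$, $10/11$ and $40/21$, and $J\ge5/7$ on $[0.35,2.1]$. This interval therefore contains a local minimum far above $J_*=0$. The plant is not regular, but the effect survives a small perturbation that makes it regular. A descent started at a large $\alpha$ can thus be arbitrarily poor.

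\section{Synthesis: Output-Feedback Control}\label{S3}

\begin{problem}\label{Pr1}
Among controllers of all orders, find one that minimizes $\|\cS\|_\eps$.
\end{problem}

Put
\begin{equation*}
\nu(\alpha):=\tr(X'_\alpha Y_\alpha)+\tr(X_\alpha Y'_\alpha)>0.
\end{equation*}
The numbers $H(\alpha)$, $H'(\alpha)$ and $\nu(\alpha)$ are obtained from equations \eqref{ricX}, \eqref{ricY} and \eqref{lyap} at a single value of $\alpha$.

\begin{theorem}[Main result]\label{T3}
Let the plant be regular and of order $n$.
\begin{itemize}
\item[(i)] Let $0\le\alpha<\bar\alpha$. For every controller and every positive $\beta\ge\alpha$,
\begin{equation}\label{main}
\beta\,\|\cS\|_{\eps(\beta)}^2\ \ge\ H(\beta)\ \ge\ H(\alpha)+\frac{(\beta-\alpha)H'(\alpha)+(\beta-\alpha)^2\nu(\alpha)}{2n}.
\end{equation}
\item[(ii)] The function $J$ attains its minimum. For every minimizer $\hat\alpha$, the controller \eqref{ctrl} with $\alpha=\hat\alpha$ solves Problem \ref{Pr1}. If $\gamma$ is any finite value of $J$, then
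\begin{equation}\label{bracket}
\frac{H(0)}{\gamma}\le\hat\alpha\le\frac{2n\gamma}{\nu(0)}.
\end{equation}
\item[(iii)] The controller \eqref{ctrl} at the smallest local minimizer $\alpha_\ell$ of $J$ satisfies
\begin{equation*}
\|\cS_{\alpha_\ell}\|_\eps\le\sqrt{2n}\,\min\|\cS\|_\eps,
\end{equation*}
where the minimum is over all controllers.
\end{itemize}
\end{theorem}

Part (ii) confirms the finiteness conjecture of \cite[Remark 6]{PF}. Parts (i) and (iii) replace its convexity conjecture: if $H$ were convex, it would lie above its tangents, whereas \eqref{main} says that to the right of $\alpha$ it lies above the line with $1/(2n)$ of the tangent slope. The constant cannot be improved.

\begin{theorem}\label{T4}
For every $n\ge1$, the supremum of $\|\cS_{\alpha_\ell}\|_\eps^2/J_*$ over regular plants of order $n$ equals $2n$. The denominator $2n$ in \eqref{main} cannot be replaced by a smaller positive number, even if the quadratic term is dropped. Over regular orthogonal plants of order $n\ge2$, the supremum lies in $[2n-2,\,2n]$.
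\end{theorem}

\section{Synthesis: Choice of the Parameter}\label{S4}

Locating $\alpha_\ell$ is not necessary. The same guarantee holds for a coarse scan that stops as soon as the cost fails to decrease. Almost the same guarantee holds at the root of one monotone equation. Neither rule uses derivatives.

\begin{theorem}\label{T5}
Let the plant be regular and of order $n$.
\begin{itemize}
\item[(i)] Let $\gamma$ be a finite value of $J$, let $1<\rho\le2n$, and put $a_j=\rho^jH(0)/\gamma$ for $j\ge0$. There is a first index $k$ with $J(a_{k+1})\ge J(a_k)$, and
\begin{equation*}
\|\cS_{a_k}\|_\eps^2\le J(a_k)\le2nJ_*,\qquad k\le\log_\rho\frac{4n^2\gamma^2}{H(0)\nu(0)}.
\end{equation*}
\item[(ii)] The equation
\begin{equation}\label{rule}
H(\alpha)=(2n+1)H(0)
\end{equation}
has a unique root $\alpha_\sharp\in(0,\bar\alpha)$, and
\begin{equation}\label{sandwich}
\frac{H(0)}{\alpha_\sharp}\le J_*\le\|\cS_{\alpha_\sharp}\|_\eps^2\le(2n+1)\frac{H(0)}{\alpha_\sharp}.
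\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}\label{Rgrid}
Higher accuracy is obtained from \eqref{bracket}. Since $H$ is nondecreasing, $J(\alpha)\le(1+\eta)J_*$ whenever $\hat\alpha/(1+\eta)\le\alpha\le\hat\alpha$. A geometric grid of ratio $1+\eta$ covering the interval \eqref{bracket} contains such a point.
\end{remark}

\section{Comparison with Known Results}\label{S5}

\subsection{Comparison with Riccati-Based Ellipsoid Design}

For $\beta=\alpha$, inequality \eqref{main} is the optimality statement of \cite[Theorem 8]{PF}, and it is an equality for $\cS=\cS_\alpha$. The new content is the case $\beta>\alpha$ and its consequences for Problem \ref{Pr1}. We do not claim as new the extension to cross terms and to controllers of any order at a fixed $\alpha$, which is part of $\mathcal H_2$ theory.

The preprint \cite{PF} asserts that its Riccati equations have positive definite solutions for all $\alpha>0$. This holds only if $\bar\alpha=\infty$. Our results cover finite $\bar\alpha$ as well.

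Nonconvexity of the state-feedback cost was observed numerically in \cite[Remark 3]{PF}. Theorem \ref{T2} proves it for output feedback and determines how far it can go.

The closest global result is \cite{DDP}. It treats discrete-time state feedback and bounds the cost on parameter intervals by monotonicity of the value matrix. Remark \ref{Rgrid} uses that idea. In our setting, monotonicity gives only $J(\beta)\ge\alpha J(\alpha)/\beta$ for $\beta\ge\alpha$, a bound that tends to zero as $\beta$ grows. By contrast, if $J'(\alpha)\ge0$, then \eqref{main} gives $J(\beta)\ge J(\alpha)/(2n)$ for all $\beta\ge\alpha$ at once.

For $C_2=0$, equation \eqref{ricX} is the parametric equation of low gain feedback \cite{ZDL}. Monotonicity in the parameter, and the device of bounding a quadratic term by a trace, are known in that setting. The last step in the proof of \eqref{slope} is the usual comparison argument for Riccati equations \cite{RV}.

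\subsection{Comparison with $\mathcal H_2$-Optimal Control}

The $\mathcal H_2$-norm and the $\eps$-norm are minimized by different controllers, but one controller is close to optimal for both. Since $e^{\alpha t}\ge1$, equations \eqref{rule} and \eqref{sandwich} give, for every regular plant,
\begin{equation*}
\|\cS_{\alpha_\sharp}\|_{\mathcal H_2}\le\sqrt{2n+1}\,\min\|\cS\|_{\mathcal H_2},\qquad
\|\cS_{\alpha_\sharp}\|_{\eps}\le\sqrt{2n+1}\,\min\|\cS\|_{\eps},
\end{equation*}
where the two minima are taken separately over all stabilizing controllers.

\section{Discussion}\label{S6}

Inequality \eqref{main} has a secant form. It shows that $(H(\beta)-H(\alpha))/(\beta-\alpha)^{2n}$ has a nonnegative derivative in $\alpha$. Hence, for $0\le\alpha<\beta<\bar\alpha$ and $\theta\in[0,1]$,
\begin{equation*}
H\big((1-\theta)\alpha+\theta\beta\big)\le(1-\theta)^{2n}H(\alpha)+\big(1-(1-\theta)^{2n}\big)H(\beta).
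\end{equation*}
Convexity of $H$ would correspond to the exponent $1$.

For a given plant the constant may be smaller. The proof of \eqref{slope} works with $n$ replaced by $\kappa_X=\max\{1,\lambda_{\max}(B_2^\top X'_\alpha B_2)\}$ and $\kappa_Y=\max\{1,\lambda_{\max}(C_1Y'_\alpha C_1^\top)\}$, respectively. Averaging \eqref{half1} and \eqref{half2} below with weights proportional to $\kappa_X$ and $\kappa_Y$ then gives \eqref{main} with $\kappa_X+\kappa_Y\le2n$ in the denominator.

There are two limitations. The exact constant for orthogonal plants of order $n\ge2$ is determined only within $[2n-2,2n]$. Also, all guarantees concern the $\eps$-norm. Ellipsoidal bounds can be conservative \cite{VD}, and we make no claim relative to the best true peak-to-peak gain.

\section{Conclusion}\label{S7}

For regular plants, an $\eps$-optimal output-feedback controller exists and is given by the Riccati equations at a parameter in an explicit interval. The cost is not convex in this parameter and can have arbitrarily many local minima. Nevertheless, the leftmost one is within $\sqrt{2n}$ of the optimal $\eps$-norm, and this factor is exact in the class of regular plants. Both parts of the open problem in \cite[Remark 6]{PF} are thereby settled.

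\section*{Appendix\\Proofs of Propositions and Theorems}

\subsection*{A. Proofs for Section \ref{S2}: Riccati Solutions and the Cost}

\begin{IEEEproof}[Proof of Proposition \ref{P1}]
We treat $X_\alpha$. The statements for $Y_\alpha$ follow by transposing the plant. Fix $\alpha$, omit it from the subscripts of $X,K,F$, and put $C_K=C_2+D_2K$. Equation \eqref{ricX} gives
\begin{equation}\label{closed}
F^\top X+XF+C_K^\top C_K=0,\qquad D_2^\top C_K=-B_2^\top X.
\end{equation}
By (A3), the pair $(C_K,F)$ is observable. As $F$ is stable, $X\succ0$.

For symmetric $U$ define
\begin{equation*}
\mathcal R_\alpha(U):=A_\alpha^\top U+UA_\alpha+C_2^\top C_2-(B_2^\top U+D_2^\top C_2)^\top(B_2^\top U+D_2^\top C_2).
\end{equation*}
Expanding, we obtain
\begin{equation}\label{expand}
\mathcal R_\alpha(X+E)=F^\top E+EF-EB_2B_2^\top E,\qquad \mathcal R_\beta(U)=\mathcal R_\alpha(U)+(\beta-\alpha)U.
\end{equation}
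The map $E\mapsto F^\top E+EF$ is invertible, and stability is an open condition. The implicit function theorem therefore gives analyticity and \eqref{lyap}. Thus $X'=\int_0^\infty e^{F^\top t}Xe^{Ft}dt\succ0$.

Next we bound $X'$ in the control directions. Since $D_2D_2^\top\preceq I$, relations \eqref{closed} give $F^\top X+XF+XB_2B_2^\top X\preceq0$, that is,
\begin{equation*}
FX^{-1}+X^{-1}F^\top+B_2B_2^\top\preceq0.
\end{equation*}
Hence the Gramian $W=\int_0^\infty e^{Ft}B_2B_2^\top e^{F^\top t}dt$ satisfies $W\preceq X^{-1}$, and
\begin{equation*}
\lambda_{\max}(B_2^\top X'B_2)\le\tr(B_2^\top X'B_2)=\tr(XW)\le n.
\end{equation*}
It follows that $X'B_2B_2^\top X'\preceq nX'$.

Put $\delta=\beta-\alpha\ge0$ and $U=X+\frac\delta nX'$. By \eqref{expand} and \eqref{lyap},
\begin{equation*}
\mathcal R_\beta(U)=\delta\Big(1-\frac1n\Big)X+\frac{\delta^2}{n}\Big(X'-\frac1nX'B_2B_2^\top X'\Big)\succeq0.
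\end{equation*}
Now apply the first identity of \eqref{expand} at $\beta$, with $E=U-X_\beta$. It gives $F_\beta^\top E+EF_\beta\succeq0$. Since $F_\beta$ is stable, $E\preceq0$, which is \eqref{slope}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{P2}]
Use \eqref{Hform} and \eqref{ricX} at $\beta$, and then \eqref{ricY} at $\alpha$:
\begin{align*}
H(\beta)-\tr\big(K_\beta(Y_\beta-Y_\alpha)K_\beta^\top\big)
&=\tr(X_\beta B_1B_1^\top)+\tr\big((A_\beta^\top X_\beta+X_\beta A_\beta+C_2^\top C_2)Y_\alpha\big)\\
&=\tr\big(X_\beta(B_1B_1^\top+A_\beta Y_\alpha+Y_\alpha A_\beta^\top)\big)+\tr(C_2Y_\alpha C_2^\top)\\
&=\tr(L_\alpha^\top X_\beta L_\alpha)+(\beta-\alpha)\tr(X_\beta Y_\alpha)+\tr(C_2Y_\alpha C_2^\top).
\end{align*}
For $\beta=\alpha$ this reads $H(\alpha)=\tr(L_\alpha^\top X_\alpha L_\alpha)+\tr(C_2Y_\alpha C_2^\top)$. Subtraction gives \eqref{incr}. Dividing by $\beta-\alpha$ and letting $\beta\to\alpha$ gives \eqref{Hprime}.
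\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{P3}]
Condition (A3) at an eigenvalue of $A$ shows that $B_1\ne0$. Hence $H(0)\ge\tr(B_1^\top X_0B_1)>0$, and $J\to\infty$ as $\alpha\to0$.

Apply \eqref{incr} to the points $0$ and $\beta$, in both orders. Since $X$ and $Y$ are increasing, we get
\begin{equation}\label{coerc}
J(\beta)\ge\tr(X_\beta Y_0),\qquad J(\beta)\ge\tr(X_0Y_\beta).
\end{equation}
If $\bar\alpha=\infty$, the right-hand sides tend to infinity by \eqref{slope}. Let $\bar\alpha<\infty$, and suppose that $(A_{\bar\alpha},B_2)$ is not stabilizable; the undetectable case is dual. If the increasing family $X_\beta$ were bounded, its limit $X\succ0$ would solve \eqref{ricX}, and hence \eqref{closed}, at $\bar\alpha$. Observability of $(C_K,F)$ would then make $F=A_{\bar\alpha}+B_2K$ stable, a contradiction. So $\tr X_\beta\to\infty$, and $J\to\infty$ by \eqref{coerc}.

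Consequently $J$ has a global minimizer $\hat\alpha\in(0,\bar\alpha)$. The analytic function $\alpha^2J'=\alpha H'-H$ is negative near $0$, so it has finitely many zeros in $(0,\hat\alpha]$. Hence $\alpha_\ell$ exists. If $J$ took a value below $J(\alpha_\ell)$ on $(0,\alpha_\ell)$, it would have a local minimizer there, which is impossible.

Finally, let $J'(\alpha)=0$ and $\varphi(\beta)=\|\cS_\alpha\|_{\eps(\beta)}^2$. By \eqref{norm} and the convexity of $\beta\mapsto e^{\beta t}/\beta$, the function $\varphi$ is convex. It is smooth near $\alpha$, and $\varphi\ge J$ with equality at $\alpha$. Therefore $\varphi'(\alpha)=0$ and $\min\varphi=J(\alpha)$.
\end{IEEEproof}

\subsection*{B. Proofs for Section \ref{S2}: Construction of Examples}

It is convenient to construct examples without (A2) and (A3), and then to perturb them. For $\tau>0$, the \emph{regularization} of \eqref{plant} is the plant with disturbance $(w,w_1,w_2)$ given by
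\begin{equation*}
\dot x=Ax+B_1w+\tau w_1+B_2u,\qquad y=C_1x+D_1w+\tau w_2,\qquad z_\tau=(C_2x+D_2u,\ \tau x,\ \tau u).
\end{equation*}
We denote its costs by $H^\tau$, $J^\tau$, $J^\tau_*$.

\begin{lemma}\label{L1}
Let the plant satisfy (A1). Its regularization is regular, has the same $n$ and $\bar\alpha$, and is orthogonal if the plant is. For every $\alpha\in[0,\bar\alpha)$, we have $H^\tau(\alpha)\ge H(\alpha)$ and $H^\tau(\alpha)\to H(\alpha)$ as $\tau\to0$.
\end{lemma}
\begin{IEEEproof}
The added blocks $\tau I$ give the rank conditions (A2) and (A3), and do not change the cross terms. The matrices $A,B_2,C_1$ are unchanged, and so is the set of $\alpha$-admissible controllers. For a fixed controller, the new impulse response contains $h$ as a block, and its other blocks are fixed functions multiplied by $\tau$ or $\tau^2$. Its weighted energy thus decreases to that of $h$ as $\tau\downarrow0$. It remains to interchange the infima over $\tau$ and over controllers.
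\end{IEEEproof}

\begin{lemma}\label{L2}
Let $y=x$, $z=u$, and let $(A,B_2)$ be controllable. Suppose that $X=X^\top$ solves $A_\alpha^\top X+XA_\alpha=XB_2B_2^\top X$ and that $A_\alpha-B_2B_2^\top X$ is stable. Then $H(\alpha)=\tr(B_1^\top XB_1)$.
\end{lemma}
\begin{IEEEproof}
The Riccati equations of the regularization are
\begin{equation*}
A_\alpha^\top X^\tau+X^\tau A_\alpha+\tau^2I=\frac{X^\tau B_2B_2^\top X^\tau}{1+\tau^2},\qquad
A_\alpha Y^\tau+Y^\tau A_\alpha^\top+B_1B_1^\top+\tau^2I=\frac{(Y^\tau)^2}{\tau^2}.
\end{equation*}
By the implicit function theorem, $X^\tau\to X$. Let $\mu$ be the largest eigenvalue of $Y^\tau$. Testing the second equation on a corresponding unit eigenvector gives $\mu^2\le\tau^2(2|A_\alpha|\mu+|B_1|^2+\tau^2)$, so $Y^\tau\to0$. The claim follows from \eqref{Hform} and Lemma \ref{L1}.
\end{IEEEproof}

Let $\mathbb H_\alpha$ be the Hardy space of the half-plane $\operatorname{Re}s>-\alpha/2$. It consists of the Laplace transforms $f$ of functions $h$ with $\|f\|_\alpha^2:=\int_0^\infty e^{\alpha t}|h(t)|^2dt<\infty$. We use three classical facts.
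\begin{itemize}
\item[(F1)] Let $A_\alpha$ be stable, and let $f$, $g_1$, $g_2$ be the open-loop transfer functions $w\to z$, $u\to z$, $w\to y$. The closed-loop transfer functions of $\alpha$-admissible controllers are exactly $f+g_1Qg_2$, where $Q$ is any real rational matrix with entries in $\mathbb H_\alpha$ (Youla parametrization, \cite[Ch.~12]{ZDG}).
\item[(F2)] A bounded rational function on the half-plane that has no zeros in its interior is outer, so multiplication by it has dense range in $\mathbb H_\alpha$ (Beurling--Lax theorem, \cite{hoffman}).
\item[(F3)] Let $s_1,\dots,s_k>-\alpha/2$ be real, not necessarily distinct, and put $b_j(s)=\frac{s-s_j}{s+s_j+\alpha}$ and $\Theta=b_1\cdots b_k$. The Takenaka--Malmquist functions
\begin{equation*}
\phi_j(s)=\frac{\sqrt{2s_j+\alpha}}{s+s_j+\alpha}\,b_1(s)\cdots b_{j-1}(s),\qquad j=1,\dots,k,
\end{equation*}
form an orthonormal basis of the orthogonal complement of $\Theta\mathbb H_\alpha$ \cite{HVW}.
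\end{itemize}

\begin{lemma}\label{L3}
Let $w,u,y,z$ be scalar, let $A_\alpha$ be stable, and let $g_1g_2\not\equiv0$ have only real zeros. Let $s_1,\dots,s_k$ be its zeros greater than $-\alpha/2$, listed with multiplicity. Then
\begin{equation*}
H(\alpha)=\operatorname{dist}(f,\Theta\mathbb H_\alpha)^2=\sum_{j=1}^k|\langle\phi_j,f\rangle_\alpha|^2.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
By (F1), $H(\alpha)=\inf_Q\|f+g_1g_2Q\|_\alpha^2$. Allowing all $Q\in\mathbb H_\alpha$ does not change the infimum, because rational functions are dense and one may take real parts of impulse responses. By (F2) applied to $g_1g_2/\Theta$, the closure of $g_1g_2\mathbb H_\alpha$ is $\Theta\mathbb H_\alpha$. Now use (F3).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{T2}]
(i) For $n=1$, inequalities \eqref{slope} imply $X''_\alpha\ge0$ and $Y''_\alpha\ge0$. Orthogonality gives $H=|B_1|^2X_\alpha+|B_2|^2X_\alpha^2Y_\alpha$. Products of positive increasing convex functions are convex, so $H''\ge0$. Hence $\alpha^2J'=\alpha H'-H$ is nondecreasing. It is analytic, negative near $0$, and has a zero by Proposition \ref{P3}. This zero is therefore unique.

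Now take the orthogonal plant $\dot x=-x/2+w+u$, $y=x$, $z=u$. For $\alpha>1$, Lemma \ref{L2} applies with $X=\alpha-1$, so $J(\alpha)=1-1/\alpha$. This function is strictly concave, and $J(3)>\frac12(J(2)+J(4))$. By Lemma \ref{L1}, the same inequality holds for $J^\tau$ when $\tau$ is small.

(ii) Take the orthogonal plant of Section \ref{example}, for which $\bar\alpha=\infty$. For $d=\alpha-0.1>0$, the matrix
\begin{equation*}
X=\begin{bmatrix}d^3&d^2\\d^2&2d\end{bmatrix}
\end{equation*}
solves the equation of Lemma \ref{L2}. The matrix $A_\alpha-B_2B_2^\top X$ has trace $-d$ and determinant $d^2/4$, so it is stable. Thus $H=d^3-2d^2+2d$, which is \eqref{exJ}.

By Lemma \ref{L1}, $J^\tau(1.1)<\min\{J^\tau(0.35),J^\tau(2.1)\}$ for small $\tau$. So $J^\tau$ has a local minimizer in $(0.35,2.1)$, and there $J^\tau\ge J\ge5/7$. On the other hand, $J_*^\tau\le J^\tau(0.05)\to0$.

(iii) Necessity follows from the monotonicity of $H$. For sufficiency, we first build a plant whose $H$ is close to a step function. Given $M>b$, $c\ge0$, $\theta>0$ and an integer $N\ge1$, put
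\begin{equation*}
f=\frac{\sqrt{2Mc}}{s+M},\qquad g_1=\frac{(s+\theta/2)^N}{(s+M)^{N+1}},\qquad g_2=\frac1{s+M}.
\end{equation*}
Realize these three functions on separate states, with $z=fw+g_1u$ and $y=g_2w$. All eigenvalues of $A$ equal $-M$, and $D_1=D_2=0$, so the plant satisfies (A1) and is orthogonal.

Let $0\le\alpha\le b$. If $\alpha<\theta$, Lemma \ref{L3} gives $H(\alpha)=0$. If $\alpha>\theta$, then $\Theta\mathbb H_\alpha$ consists of the functions vanishing to order at least $N$ at $-\theta/2$. These closed subspaces decrease to $\{0\}$ as $N\to\infty$, so
\begin{equation*}
H(\alpha)\to\|f\|_\alpha^2=\frac{2Mc}{2M-\alpha}.
\end{equation*}

For a direct sum of such plants, $H$ is the sum of the individual functions $H$. Indeed, in (F1) the matrices $f,g_1,g_2$ are then diagonal. The diagonal entries of $f+g_1Qg_2$ depend only on the corresponding entries of $Q$, and the other entries vanish when $Q$ is diagonal.

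Let $\Psi(\alpha)=\alpha\psi(\alpha)$ and $\eta>0$. Choose $a=t_0<\dots<t_k=b$ with $c_i:=\Psi(t_i)-\Psi(t_{i-1})\le\eta$ for $i\ge1$. Put $c_0=\Psi(t_0)$ and $t_{-1}=0$. Form the direct sum of the plants above with $c=c_i$ and $\theta=\theta_i\in(t_{i-1},t_i)$, $i=0,\dots,k$. As $N\to\infty$,
\begin{equation*}
H(t_j)\to\frac{2M}{2M-t_j}\Psi(t_j),\qquad j=0,\dots,k.
\end{equation*}
Choose $M$ large, then $N$ large, and then $\tau$ small, so that $|H^\tau(t_j)-\Psi(t_j)|\le\eta$ for all $j$. Both functions are nondecreasing, so $|H^\tau-\Psi|\le2\eta$ on $[a,b]$. Hence $|J^\tau-\psi|\le2\eta/a$ there.
\end{IEEEproof}

\subsection*{C. Proofs for Section \ref{S3}: Main Result and Its Sharpness}

\begin{IEEEproof}[Proof of Theorem \ref{T3}]
(i) The first inequality in \eqref{main} is the definition of $H$. The second is trivial for $\beta\ge\bar\alpha$, so let $\beta<\bar\alpha$ and $\delta=\beta-\alpha$. The middle term of \eqref{incr} is nonnegative. Dropping it and applying \eqref{slope} to $X_\beta$ in the other two terms gives
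\begin{equation}\label{half1}
H(\beta)-H(\alpha)\ge\frac\delta n\tr(L_\alpha^\top X'_\alpha L_\alpha)+\delta\tr(X_\alpha Y_\alpha)+\frac{\delta^2}n\tr(X'_\alpha Y_\alpha).
\end{equation}
Interchanging $\alpha$ and $\beta$ in \eqref{incr} gives
\begin{equation*}
H(\beta)-H(\alpha)=\tr\big(L_\beta^\top(X_\beta-X_\alpha)L_\beta\big)+\tr\big(K_\alpha(Y_\beta-Y_\alpha)K_\alpha^\top\big)+\delta\tr(X_\alpha Y_\beta).
\end{equation*}
Dropping the first term and applying \eqref{slope} to $Y_\beta$, we get
\begin{equation}\label{half2}
H(\beta)-H(\alpha)\ge\frac\delta n\tr(K_\alpha Y'_\alpha K_\alpha^\top)+\delta\tr(X_\alpha Y_\alpha)+\frac{\delta^2}n\tr(X_\alpha Y'_\alpha).
\end{equation}
Average \eqref{half1} and \eqref{half2}, and compare with \eqref{Hprime}. The positive term $\delta\tr(X_\alpha Y_\alpha)$ has coefficient $1\ge1/(2n)$, so \eqref{main} follows.

(ii) The minimum is attained in $(0,\bar\alpha)$ by Proposition \ref{P3}. Every controller satisfies $\|\cS\|_\eps^2\ge J_*$, while $\|\cS_{\hat\alpha}\|_\eps^2\le J(\hat\alpha)=J_*$. Inequality \eqref{main} with $\alpha=0$ gives
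\begin{equation}\label{ends}
J(\beta)\ge\frac{H(0)}\beta+\frac{\beta\,\nu(0)}{2n},\qquad\beta>0.
\end{equation}
Together with $J(\hat\alpha)\le\gamma$, this proves \eqref{bracket}.

(iii) For $\beta\le\alpha_\ell$, Proposition \ref{P3} gives $J(\beta)\ge J(\alpha_\ell)$. Let $\beta>\alpha_\ell$. The condition $J'(\alpha_\ell)=0$ means that $H'(\alpha_\ell)=J(\alpha_\ell)$. By \eqref{main},
\begin{equation*}
H(\beta)\ge J(\alpha_\ell)\Big(\alpha_\ell+\frac{\beta-\alpha_\ell}{2n}\Big)\ge\frac{\beta J(\alpha_\ell)}{2n}.
\end{equation*}
Hence $\|\cS_{\alpha_\ell}\|_\eps^2=J(\alpha_\ell)\le2nJ_*$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{T4}]
The upper bounds are Theorem \ref{T3}(iii). For the lower bounds, we place as many zeros as possible near the origin. Each of them adds about one unit to $J$ for small $\alpha$, while the zero controller costs about one unit at $\alpha=1$.

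\emph{The plant.} Fix $N\in\{n,n-1\}$ with $N\ge1$, numbers $a\in(0,1)$ and $\sigma>0$, and a small $\lambda>0$. Put
\begin{equation*}
f=\frac1{s+1}+\frac{\sigma}{(s+1)^n},\qquad g_1=\frac{(s-a\lambda/2)^N}{(s+1)^n},\qquad g_2=\frac{(s+\lambda/2)^N}{(s+1)^n}.
\end{equation*}
Let $(A,B_1,C_2)$ be a minimal realization of $f$. It has order $n$ and characteristic polynomial $(s+1)^n$. By observability, the map $v\mapsto C_2(sI-A)^{-1}v$ is injective. It is therefore onto the $n$-dimensional space of strictly proper functions with denominator $(s+1)^n$. So we can choose $B_2,D_2$ that realize $g_1$ from $u$ to $z$. In the same way, by controllability, we can choose $C_1,D_1$ that realize $g_2$ from $w$ to $y$.

This plant has order $n$, and $A_\alpha$ is stable for $\alpha<2$. If $N=n-1$, then $D_1=D_2=0$ and the plant is orthogonal.

\emph{The cost at $\alpha=1$.} We have $\|1/(s+1)\|_1=1$. With $c_n=\|(s+1)^{-n}\|_1$, the zero controller gives
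\begin{equation}\label{atone}
J(1)\le\|f\|_1^2\le(1+\sigma c_n)^2.
\end{equation}

\emph{The cost for $0<\alpha\le2\lambda$.} The zeros $s_j$ in Lemma \ref{L3} are $a\lambda/2$, taken $N$ times, and, if $\alpha>\lambda$, also $-\lambda/2$, taken $N$ times. As $\lambda\to0$, the functions $\phi_j/\sqrt{2s_j+\alpha}$ tend to $1/s$ uniformly on the disc $|s-1|\le1/2$, and uniformly in $j$ and $\alpha\in(0,2\lambda]$. By Cauchy's estimates, their derivatives converge uniformly on $|s-1|\le1/4$. For $m\ge1$, the function $(s+1)^{-m}$ is the transform of $t^{m-1}e^{-t}/(m-1)!$, so
\begin{equation*}
\big\langle\phi_j,(s+1)^{-m}\big\rangle_\alpha=\frac{(-1)^{m-1}}{(m-1)!}\,\frac{d^{m-1}\phi_j}{ds^{m-1}}(1-\alpha)=\sqrt{2s_j+\alpha}\,\big(1+o(1)\big).
\end{equation*}
Lemma \ref{L3} now gives $H(\alpha)=\big((1+\sigma)^2+o(1)\big)N\big(\alpha+a\lambda+(\alpha-\lambda)_+\big)$. Equivalently, uniformly on $(0,2\lambda]$,
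\begin{equation*}
J(\alpha)=\big((1+\sigma)^2+o(1)\big)\,N\,\chi(\alpha/\lambda),\qquad \chi(r):=1+\frac ar+\Big(1-\frac1r\Big)_+ .
\end{equation*}
The function $\chi$ has minimum $\chi(1)=1+a$, and $\chi(2)=(3+a)/2>\chi(1)$. We may therefore fix $\lambda$ so small that
\begin{equation*}
J(\lambda)<J(2\lambda)\qquad\text{and}\qquad J\ge N(1+a)\ \text{ on }(0,2\lambda].
\end{equation*}

\emph{Regularization.} By Lemma \ref{L1}, $J^\tau(\lambda)<J^\tau(2\lambda)$ for small $\tau$. Since $J^\tau\to\infty$ at $0$, the smallest local minimizer $\alpha_\ell$ of $J^\tau$ lies in $(0,2\lambda)$. Thus $J^\tau(\alpha_\ell)\ge J(\alpha_\ell)\ge N(1+a)$. By \eqref{atone}, $J_*^\tau\le J^\tau(1)\le(1+\sigma c_n)^2+\sigma$ for small $\tau$. By Proposition \ref{P3}, the regularized plant satisfies
\begin{equation*}
\frac{\|\cS_{\alpha_\ell}\|_\eps^2}{J_*^\tau}\ge\frac{N(1+a)}{(1+\sigma c_n)^2+\sigma}.
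\end{equation*}
The right-hand side tends to $2N$ as $a\to1$ and $\sigma\to0$. The choices $N=n$ and $N=n-1$ give the two lower bounds.

Finally, suppose that \eqref{main} without its quadratic term held for all regular plants of order $n$ with a denominator $c\in(0,2n)$. The proof of Theorem \ref{T3}(iii) would then give $J(\alpha_\ell)\le\max\{c,1\}J_*$. This contradicts the value $2n$ of the supremum.
\end{IEEEproof}

\subsection*{D. Proofs for Section \ref{S4}: Choice of the Parameter}

\begin{IEEEproof}[Proof of Theorem \ref{T5}]
(i) Let $\hat\alpha$ minimize $J$. By \eqref{bracket}, $a_0\le\hat\alpha<\bar\alpha$, so $J(a_0)$ is finite. By \eqref{ends}, the sequence $J(a_j)$ cannot decrease forever. Hence $k$ exists, and $m:=J(a_k)\le J(a_j)$ for all $j\le k$.

If $\hat\alpha\le a_{k+1}$, then $a_j\le\hat\alpha\le a_{j+1}$ for some $j\le k$. In this case
\begin{equation*}
J_*\ge\frac{H(a_j)}{a_{j+1}}=\frac{J(a_j)}\rho\ge\frac m{2n}.
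\end{equation*}
Now let $\hat\alpha>a_{k+1}$. The stopping rule gives $H(a_{k+1})-H(a_k)\ge m(a_{k+1}-a_k)$. By the mean value theorem, $H'(\alpha)\ge m$ at some $\alpha\in(a_k,a_{k+1})$. At this point, $H(\alpha)\ge ma_k\ge m\alpha/(2n)$. Inequality \eqref{main} with $\beta=\hat\alpha$ then gives $H(\hat\alpha)\ge m\hat\alpha/(2n)$.

In both cases $m\le2nJ_*\le2n\gamma$. By \eqref{ends}, $a_k\le4n^2\gamma/\nu(0)$, which is the bound on $k$.

(ii) By Propositions \ref{P2} and \ref{P3}, $H$ increases strictly and continuously from $H(0)>0$ to infinity on $[0,\bar\alpha)$. So $\alpha_\sharp$ exists and is unique. The last two inequalities in \eqref{sandwich} follow from $J_*\le\|\cS_{\alpha_\sharp}\|_\eps^2\le J(\alpha_\sharp)$.

It remains to show that $J(\beta)\ge H(0)/\alpha_\sharp$ for all $\beta>0$. For $\beta\le\alpha_\sharp$ this follows from $H(\beta)\ge H(0)$. For $\beta>\alpha_\sharp$, use the mean value theorem to find $\alpha\in(0,\alpha_\sharp)$ with $H'(\alpha)=2nH(0)/\alpha_\sharp$. By \eqref{main},
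\begin{equation*}
H(\beta)\ge H(0)+(\beta-\alpha_\sharp)\frac{H(0)}{\alpha_\sharp}=\beta\,\frac{H(0)}{\alpha_\sharp},
\end{equation*}
as required.
\end{IEEEproof}

\end{document}
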